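# Heated Half-Space Stochastic Gradient Method: Pruning Convex Losses within Logarithmic Factors of the Hereditary Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-sparse training is used to compress models. Identification theorems, however, only recover zeros that a minimizer already has, and a redundant model may have none. We show that the half-space projection of Chen et al. (2020) becomes a general compression algorithm when Gaussian noise of growing variance is added to the group norms. The method keeps the direction of each group fixed, accepts any mini-batch size, and never revives a group.

Take any convex loss, smooth or not, whose regularized objective has a bounded level set. With high probability, one run yields nested models with $O(m)$ groups whose objective increase is at most a squared-logarithmic multiple of the *hereditary optimum* for $m$ groups, plus an inverse-polynomial term. This holds for every $m$ at which the bound stays within the level set. The hereditary optimum is the least increase that any rescaling of the groups can guarantee on all translated, tilted and restricted copies of the loss under the same norm bound.

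Consequently the method attains, up to logarithms, the metric-entropy rate of sparse approximation in every normed space and the optimal exponent for shallow ReLU networks. A second theorem replaces convexity by a quadratic upper bound on curvature. The iteration count is polynomial, of high degree.

## 1 Introduction

Group sparsity is attractive because a zero group can be removed from a model. What matters to the user is how many groups can be removed for a given loss of accuracy. This is a different question from which groups vanish at a minimizer. If a thousand neurons compute nearly the same function, a minimizer may use all of them although a few would do.

Chen et al. (2020) introduced the Half-Space Stochastic Projected Gradient (HSPG) method, which permanently deletes a group when a stochastic step carries it out of a half-space. In their experiments it gave much smaller networks than proximal methods or truncation, at similar accuracy. Their theory concerns identification near a sparse minimizer. We ask how well noise followed by permanent deletion can compress when no sparse minimizer is assumed.

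**Problem Setting.** Consider
$$
\Psi(x)=f(x)+\lambda\Omega(x)=\frac1N\sum_{i=1}^N f_i(x)+\lambda\sum_{g\in\mathcal G}\|[x]_g\|, \tag{1}
$$
where $\mathcal G$ partitions the variables and $\|\cdot\|$ is the Euclidean norm. The *width* of $x$ is its number of nonzero groups. Given a trained point $x_0$, we seek points of small width for which $\Psi(x)-\Psi(x_0)$ is small, using only stochastic gradients.

**Literature Review.** Support identification is known for dual averaging (Lee & Wright, 2012), variance-reduced methods (Poon et al., 2018; Dai et al., 2023) and a normal-map method (Qiu et al., 2023). These results give no compression when the limit is dense. Pieper & Petrosyan (2020) observe that $\ell_1$-regularized networks do retain clusters of nearly identical neurons.

A second line of work trades accuracy for sparsity. Maurey's sampling argument and greedy selection lose $O(B^2/m)$ at width $m$ for smooth losses, where $B$ bounds the $\ell_1$ norm (Barron, 1993; Shalev-Shwartz et al., 2010). This rate ignores redundancy. Faster rates come from methods built for a particular structure, such as orthogonal greedy selection for least squares (Siegel & Xu, 2022), spectral pruning (Suzuki et al., 2020) and moment matching (Wang et al., 2025). Finding the best sparse point of a given instance is NP-hard (Natarajan, 1995).

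The closest results come from discrepancy theory. Bansal (2010) showed that an efficient algorithm can compete with a *hereditary* optimum, meaning a worst case over subproblems. Lovett & Meka (2015) use a random walk that freezes coordinates. Dadush et al. (2018), building on Rothvoss (2017), compete with hereditary discrepancy in every norm by a volume argument. Reis & Rothvoss (2022) apply discrepancy to sparse approximation. Our benchmark and our use of volume follow this line of work. Its algorithms rely on a fixed norm and on projections or convex programs. The level sets of a general convex loss are asymmetric and change shape from point to point.

Noisy steps that delete a weight when it changes sign appear in DEEP R (Bellec et al., 2018), where each deleted weight is replaced by another. To our knowledge, no near-optimal trade-off between width and accuracy has been proved for such dynamics.

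**Our Contributions.**

- *Algorithmic Design:* We add independent noise to the group norms in the Half-Space Step and double its variance on a fixed schedule. The method uses no additional penalty, function values, Hessians or target width.
- *Theoretical Guarantee:* For every convex loss satisfying a level-set and a Lipschitz bound, the method matches the hereditary optimum up to a constant factor in width and logarithmic factors in the objective increase (Theorem 1). We know of no earlier polynomial-time guarantee of this kind for general convex functions. Theorem 2 treats nonconvex losses with a quadratic upper bound on curvature.
- *Applications:* The same algorithm achieves entropy rates, up to logarithms, for convex losses that are Lipschitz or smooth in an arbitrary norm. For shallow ReLU networks on the unit ball of $\mathbb R^d$, the increases are $\tilde O(m^{-1/2-3/(2d)})$ and $\tilde O(m^{-1-3/d})$, respectively. Sampling gives $m^{-1/2}$ and $m^{-1}$.

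## 2 The Heated HSPG method

**Initialization Stage.** Any procedure, for example proximal stochastic gradient descent, supplies $x_0$. It need not be close to a minimizer. Number its nonzero groups $1,\dots,n$ and write $[x_0]_g=r_{0,g}u_g$ with $r_{0,g}>0$ and $\|u_g\|=1$. For $r\in\mathbb R^n$, let $x(r)$ have blocks $r_gu_g$, with all other blocks zero. Define
$$
F(r)=f(x(r)),\qquad U_i(r)=f_i(x(r))+\lambda\sum_g r_g,\qquad U=\frac1N\sum_iU_i .
$$
For $r\ge0$ we have $U(r)=\Psi(x(r))$ and $\|r\|_1=\Omega(x(r))$. We identify $\mathbb R^S$ with the vectors that vanish outside $S$, and write $\nabla_S$ for the gradient within $\mathbb R^S$.

**Group-Sparsity Stage.** This stage updates $r$ in rounds of increasing temperature.

> **Algorithm 1** Outline of Heated HSPG.
> 1. **Input:** $x_0$ and an integer $M$.
> 2. Set $r\leftarrow r_0$, $\alpha=M^{-36}$, $\rho=M^{-5}$ and $K=M^{52}$.
> 3. **For** $j=0,1,\dots$, as long as $T_j:=2^jM^{-3}\le M$: apply Algorithm 2 to $r$ a total of $K$ times at temperature $T_j$.

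> **Algorithm 2** Heated Half-Space Step.
> 1. **Input:** $r\ge0$ with support $S$, and a temperature $T$.
> 2. Independently draw a uniform mini-batch $\mathcal B$ of any fixed size, $\zeta$ uniform on $[-1,1]^S$, and a standard Gaussian $\xi\in\mathbb R^S$.
> 3. Compute $\displaystyle\tilde r=r-\frac{\alpha}{|\mathcal B|}\sum_{i\in\mathcal B}\nabla_SU_i(r+\rho\zeta)+\sqrt{2\alpha T}\,\xi$.
> 4. **Return** $\max\{\tilde r,0\}$, taken coordinatewise.

Line 4 deletes a live group $g$ exactly when $[x(\tilde r)]_g^\top[x(r)]_g\le0$. Up to ties, this is the half-space projection of Chen et al. (2020) with $\epsilon=0$. The small shift $\rho\zeta$ handles nonsmooth losses. For locally Lipschitz $U_i$, it makes the gradients in line 3 exist almost surely.

**Intuition of the Method:** The proof makes two informal statements precise.

First, a round at temperature $T$ that starts with $w$ groups raises the objective by at most about $Tw\log M$. Between deletions the dynamics preserve a Gibbs measure, and recording all deletion times takes only $O(w\log M)$ bits.

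Second, if $w$ groups survive the round, the Gibbs measure must be confined to a small region. A level set of height about $Tw$ then has small coordinate projections, so one of its translates misses every point with half as many groups. On that translated problem, every pruning method pays about $Tw$.

## 3 Convergence Analysis

**Assumption 1.** There are $\Delta,B>0$ such that every $r\ge0$ with $U(r)\le U(r_0)+\Delta$ satisfies $\|r\|_1\le B$.

**Assumption 2.** Each $U_i$ is locally Lipschitz, and is $G$-Lipschitz in the Euclidean norm on $\mathcal X=\{r:\|r\|_1\le3B\}$.

**Remark:** If $f\ge0$ and $\lambda>0$, Assumption 1 holds for every $\Delta$ with $B=(\Psi(x_0)+\Delta)/\lambda$. We assume no strict complementarity and no growth condition.

**Notations:** Throughout, $M\ge\max\{M_0,n,G,B,1/B,\Delta\}$, where $M_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants.

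For convex $F$, a *copy of $F$* is a function
$$
\phi(y)=F(z+y-a)-F(z)-\langle s,y-a\rangle,\qquad y\in\mathbb R^I, \tag{2}
$$
where $I\subseteq\{1,\dots,n\}$, $z\in\mathbb R^n$, $s\in\partial F(z)$ and $a\in\mathbb R^I_+$. Thus $\phi$ is $F$ translated, tilted and restricted so that it attains its minimum value $0$ at $a$. Its *size* is $\|a\|_1$. Put
$$
\operatorname{cost}_m(\phi)=\inf\{\phi(y):y\in\mathbb R^I\text{ has at most }m\text{ nonzero entries}\}.
$$
The signs and magnitudes of $y$ are unrestricted. The *hereditary optimum* and the *halving cost* are
$$
\operatorname{Opt}_R(m)=\sup_{\text{size}\le R}\operatorname{cost}_m(\phi),\qquad
h_R(m)=\sup_{\text{size}\le R,\ |I|=2m}\operatorname{cost}_m(\phi),
$$
with $h_R(m)=0$ if $2m>n$.

If $x_0$ minimizes $\Psi$, then $U-U(r_0)$ is itself a copy, of size $\Omega(x_0)$. By definition, no algorithm of any running time can guarantee an increase below $\operatorname{Opt}_R(m)$ at width $m$ on all copies of size at most $R$.

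**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $F$ is convex. With probability at least $1-1/M$, the following holds simultaneously for all integers $m\ge1$ and all $R>0$. Put*
$$
q=\lceil2^{14}B/R\rceil,\qquad
\mathcal E=\frac1M+1040\,q\log M\sum_{i\ge0}h_R(2^im). \tag{3}
$$
*If $\mathcal E\le\Delta$, then Algorithm 1 produces an iterate of width less than $2qm$, and the first such iterate $x$ satisfies*
$$
\Psi(x)\le\Psi(x_0)+\mathcal E,\qquad\Omega(x)\le B .
$$

**Remark:** The sum in (3) has at most $\log_2n$ nonzero terms, each at most $\operatorname{Opt}_R(m)$. Taking $R=B$ therefore gives width $O(m)$ and
$$
\Psi(x)-\Psi(x_0)\le\frac1M+C\log^2M\cdot\operatorname{Opt}_B(m),
$$
whenever the right side is at most $\Delta$. Taking $R=2^{14}B$ gives width below $2m$. If the halving costs obey a decaying power-law bound, the sum is geometric and only one logarithm remains.

Convexity is used only to show that wide supports do not persist. A one-sided curvature bound can serve the same purpose.

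**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $F(r)-\frac12r^\top Hr$ is concave on $\mathcal X$ for some $H\succeq0$. The function $F$ need not be convex. Let $\kappa_k$ be the maximum, over $|I|=2k$, of the $(k+1)$-st largest eigenvalue of $H_{II}$, with $\kappa_k=0$ if $2k>n$. Then the conclusion of Theorem 1 holds with $q=1$ and with $h_R(k)$ replaced by $256B^2\kappa_k/k$.*

**Remark:** Since $\kappa_k\le2\max_gH_{gg}$, this is never worse than Maurey's rate, apart from the factor $C\log M$. It improves on that rate when the spectrum decays. It applies to any one layer of a deep network whose loss is $L$-smooth in the next layer's pre-activations. In that case $H$ is $L$ times the Gram matrix of the neurons' contributions to those pre-activations.

**Remark:** Algorithm 1 takes at most $M^{53}$ steps, regardless of $N$. The exponents were chosen to keep the proof short and are not practical settings.

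## 4 Applications

**Duplicated Features:** Take $n=3k$ singleton groups, $N=1$, $0<\lambda<1$ and
$$
f(x)=\tfrac12\Big(\sum_{g\le k}x_g-1\Big)^2+\tfrac12\Big(\sum_{g>k}x_g-1\Big)^2 .
$$
Let $x_0$ spread mass $1-\lambda$ evenly over each of the two clusters. It is a dense minimizer, so the proximal step and the original Half-Space Step both leave it fixed. Truncation to at most $k$ groups removes the whole second cluster, and loses at least $(1-\lambda)^2/2$ even after refitting.

Here $h_R(m)=0$ for $m\ge2$, because the mass of each cluster can be moved to one coordinate. By Theorem 1 with $\Delta=1$, the heated method reaches at most three groups and loses at most $1/M$, with probability at least $1-1/M$.

**Arbitrary Norms:** Let $v_1,\dots,v_n$ lie in a normed space $Y$, and write $Ar=\sum_gr_gv_g$. Define the best worst-case pruning error
$$
\sigma(m)=\sup_{a\ge0,\ \|a\|_1\le1}\ \inf\{\|A(y-a)\|_Y:\ \operatorname{supp}y\subseteq\operatorname{supp}a,\ |\operatorname{supp}y|\le m\}.
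$$
Let the entropy number $\varepsilon(t)$ be the infimum of the radii at which $\operatorname{conv}\{0,v_1,\dots,v_n\}$ can be covered by at most $2^t$ balls. Put $\omega(m)=\min\{\sigma(m),14\,\varepsilon(m/6)\}$. Call a differentiable $\ell$ *1-smooth* if $\ell(w+v)\le\ell(w)+\ell'(w)v+\frac12\|v\|_Y^2$ for all $w,v$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $F(r)=\ell(Ar)$ with $\ell$ convex. Let $p=1$ if $\ell$ is 1-Lipschitz, or $p=2$ if $\ell$ is 1-smooth. Then the conclusion of Theorem 1 holds with width less than $2m$ and*
$$
\mathcal E=\frac1M+CB^p\log M\sum_{i\ge0}\omega(2^im)^p .
$$

For example, take singleton groups, a probability vector $r_0$, $\ell=\|\cdot-Ar_0\|_Y$ and $\lambda=\Delta$, so that $B=2$. Whenever $\Delta\ge1/M+C\log^2M\cdot\sigma(m)$, the method finds a nonnegative combination of fewer than $2m$ vectors within $2\Delta$ of $Ar_0$. No algorithm can always prune to $m$ vectors with error below $\sigma(m)$. This special case parallels Dadush et al. (2018). It costs an extra logarithm and uses only noisy subgradient steps.

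**Shallow ReLU Networks:** Let $v_g(z)=\max\{0,\langle w_g,z\rangle+b_g\}$ with $\|w_g\|=1$ and $|b_g|\le1$. Let $Y$ be the continuous functions on the unit ball of $\mathbb R^d$, with the supremum norm. On any data set in that ball, the mean hinge loss, mean absolute error and maximum error are 1-Lipschitz. The mean logistic loss and half the mean squared error are 1-smooth.

**Corollary 2.** *For these features, Corollary 1 holds with*
$$
\mathcal E=\frac1M+C_dB^p\log M\left(\frac{\log(m+1)}m\right)^{p\left(\frac12+\frac3{2d}\right)},
$$
*where $C_d$ depends only on $d$.*

The exponent $\frac12+\frac3{2d}$ is the known optimal exponent for approximating such networks with bounded outer $\ell_1$ norm (Siegel & Xu, 2024). What is new is that the algorithm attains it without using $d$ or any property of ReLU.

## 5 Conclusions and Future Work

With added noise, permanent half-space deletion prunes any convex loss satisfying Assumptions 1 and 2 nearly as well as the hereditary optimum allows. Three questions remain open. Can the logarithms and the large polynomial be reduced? Can the group directions be trained at the same time? Does a comparable theorem hold for losses that are neither convex nor smooth, such as those of deep ReLU networks? We report no experiments.

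## A Convergence Analysis Proof

There are at most $M$ rounds, and every temperature lies in $[M^{-3},M]$. We use $M\ge M_0$ to absorb absolute constants.

### A.1 Comparison with a Diffusion

Let $\bar U_i$ be $U_i$ composed with the Euclidean projection onto $\mathcal X$, and let $\bar U$ be their average. These functions are globally $G$-Lipschitz. We analyze the algorithm run on the $\bar U_i$. It agrees with the actual algorithm as long as $\|r\|_1\le B$, because $\|\rho\zeta\|_1\le M^{-4}<B$. All iterates used in Section A.4 satisfy this bound.

For $r\in\mathbb R^S$, let $V_S(r)=\mathbb E\,\bar U(r+\rho\zeta)$ with $\zeta$ uniform on $[-1,1]^S$. Each partial derivative of $V_S$ is an average of difference quotients with spacing $2\rho$, so it is $G/\rho$-Lipschitz. Therefore
$$
|V_S-\bar U|\le G\rho\sqrt n\le T,\qquad\|\nabla V_S\|\le G,\qquad\operatorname{Lip}(\nabla V_S)\le L:=M^7. \tag{4}
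$$
The mini-batch gradient equals $\nabla V_S(r)+e$, where $\mathbb Ee=0$, $\|e\|\le2G$, and $e$ is independent of $\xi$.

Consider the diffusion on $\mathbb R^S$
$$
dX_t=-\nabla V_S(X_t)\,dt+\sqrt{2T}\,dW_t . \tag{5}
$$
Put $\mu_S(dr)=e^{-V_S(r)/T}dr$, and let $\mu_\emptyset$ be the mass $e^{-\bar U(0)/T}$ at $0$. We use two standard facts (Fukushima et al., 2011):

- The diffusion is symmetric with respect to $\mu_S$ and preserves it, whether or not $\mu_S$ is finite.
- When killed on leaving a bounded open set $Q$, it has Dirichlet form $T\int\|\nabla\varphi\|^2d\mu_S$ with core $C_c^\infty(Q)$.

Define the *reference chain* as follows. The first step of each round is that of Algorithm 2. Every other step obtains $\tilde r$ by running (5) from $r$ for time $\alpha$, and then applies line 4.

**Lemma 1.** *The laws of the iterate sequences of the algorithm and of the reference chain differ by at most $2M^{-2}$ in total variation.*

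*Proof.* The two comparisons below follow Das et al. (2023) and Dalalyan (2017). Introduce an intermediate chain that uses the trial law $\mathcal N(r-\alpha\nabla V_S(r),2\alpha T\,\mathrm{Id})$ in place of the diffusion.

The trial law of the algorithm is a Gaussian mixture. With $e'$ an independent copy of $e$, its $\chi^2$-divergence from the intermediate law is
$$
\mathbb E\exp\Big(\frac{\alpha\langle e,e'\rangle}{2T}\Big)-1\le\Big(\frac{2\alpha G^2}T\Big)^2\le M^{-57}.
$$
Here we used $\mathbb E\langle e,e'\rangle=0$ and $\exp(t)\le1+t+t^2$ for $|t|\le1$. The Kullback–Leibler divergence is no larger.

By Girsanov's theorem and (4), the Kullback–Leibler divergence of the intermediate law from that of the diffusion is at most
$$
\frac{L^2}{4T}\int_0^\alpha(t^2G^2+2Tnt)\,dt\le nL^2\alpha^2\le M^{-57}.
$$
Apply the chain rule over at most $M^{53}$ steps, and then Pinsker's inequality, to each comparison. ∎

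From now on we study the reference chain.

### A.2 The Cost of Deletion

Put $\eta=M^{-4}$, so that $G\eta\le T$ and $\sqrt n\,\eta<B$. Call a step *short* if its trial point is within Euclidean distance $\eta$ of its starting point. For a diffusion step, we require this of the whole path.

Fix a round with temperature $T$. Condition on its starting point $r^0$, with $\|r^0\|_1\le B$ and width $w\ge1$. Denote its iterates by $r^k$ and their supports by $S_k$.

**Lemma 2.** *For $1\le k\le K$ and any nonnegative measurable functions $\chi_S$ on $\mathbb R^S$,*
$$
\mathbb E\big[\chi_{S_k}(r^k);\ \text{steps }1,\dots,k\text{ are short}\big]\le M^{72w}e^{U(r^0)/T}\max_{S\subseteq S_0}\int\chi_S\,d\mu_S .
$$

*Proof.* Fix a sequence $S_0\supseteq S_1\supseteq\dots\supseteq S_k$. We follow the sub-probability law of the chain on the event that it has these supports and all its steps are short.

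The first trial point has density at most $(4\pi\alpha T)^{-w/2}$. Within distance $\eta$ of $r^0$, (4) gives $V_{S_0}\le U(r^0)+2T$. Its law on our event is therefore at most $c_0\mu_{S_0}$, where
$$
c_0=(4\pi\alpha T)^{-w/2}e^{2+U(r^0)/T}.
$$

A bound of the form $c\mu_S$ is preserved by a diffusion step, by invariance. It is also preserved by restriction to an event.

Suppose a short step deletes a nonempty set $D\subseteq S$. Its trial point $(y,y_D)$ has $y_D\le0$ and $\|y_D\|\le\eta$, because these coordinates were positive before the step. By (4),
$$
V_S(y,y_D)\ge V_{S\setminus D}(y)-3T .
$$
The possible values of $y_D$ have volume at most $1$. Integrating them out turns the bound $c\mu_S$ into $e^3c\,\mu_{S\setminus D}$.

At most $w$ steps delete anything, so the law of $r^k$ on our event is at most $e^{3w}c_0\mu_{S_k}$. A sequence of supports is determined by the deletion time of each coordinate, so there are at most $(K+1)^w$ sequences. Sum over them and use $(K+1)e^5(4\pi\alpha T)^{-1/2}\le M^{72}$. ∎

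### A.3 Wide Supports Are Unstable

Let $Q_S=\{r\in\mathbb R^S:\|r\|_1<2B\}$. Call a nonempty $S$ *unstable at temperature $T$* if
$$
T\int\|\nabla\varphi\|^2d\mu_S\ge M^{-8}\int\varphi^2d\mu_S\qquad\text{for all }\varphi\in C_c^\infty(Q_S).
$$
By the spectral theorem for the killed semigroup, this implies
$$
\int_{Q_S}\mathbb P_r(X\text{ stays in }Q_S\text{ up to time }t)\,\mu_S(dr)\le e^{-t/M^8}\mu_S(Q_S). \tag{6}
$$

The next lemma shows that a small halving cost forces Gibbs measures to spread out.

**Lemma 3.** *Suppose $F$ is convex, $h_R(k)\le2kT$ and $0<b\le2^{-12}R$. Take $|I|=2k$, fix the coordinates outside $I$ arbitrarily, and let $u$ be the resulting restriction of $U$ to the coordinates in $I$. Let $\nu$ be the probability measure proportional to $e^{-u/T}$ on $\mathcal D=\{y\in\mathbb R^I:\|y\|_1\le250kb\}$. Then $\mathcal A=\{y:\|y\|_1\le b\}$ satisfies $\nu(\mathcal A)\le1/8$.*

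*Proof.* Let $z$ minimize $u$ on $\mathcal D$, and put $\mathcal K=\{y\in\mathcal D:u(y)\le u(z)+2kT\}$. By convexity,
$$
u((1-t)v+ty)\le u(v)+2kTt\qquad(v\in\mathcal D,\ y\in\mathcal K,\ 0\le t\le1). \tag{7}
$$

*Case 1: $\mathcal K$ contains a boundary point $y$ of $\mathcal D$.* For $t=l/(120k)$ with $l=0,\dots,15$, consider the sets $(1-t)\mathcal A+ty\subseteq\mathcal D$. They lie in $\ell_1$ balls of radius $b$ whose centers are more than $2b$ apart, so they are disjoint. By (7) and $t\le1/(8k)$, each has measure at least
$$
(1-t)^{2k}e^{-2kt}\nu(\mathcal A)\ge\tfrac12\nu(\mathcal A).
$$
There are sixteen of them, so $\nu(\mathcal A)\le1/8$.

*Case 2: $\mathcal K$ lies in the interior of $\mathcal D$.* By convexity, $z$ then minimizes $u$ on all of $\mathbb R^I$, and $\mathcal K$ is the full sublevel set. In particular, $u$ is coercive.

Extend $z$ by the fixed coordinates. By the subdifferential chain rule, $F$ has a subgradient $s$ at this point with $s_g=-\lambda$ for $g\in I$. Hence, for every $a\in[0,R/(2k)]^I$, the function $y\mapsto u(z+y-a)-u(z)$ is a copy of $F$ of size at most $R$.

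Since $h_R(k)\le2kT$, there are a set $J\subset I$ with $|J|=k$ and a point $y$ with $y_J=0$ such that $z+y-a\in\mathcal K$. Coercivity ensures that the infimum in $\operatorname{cost}_k$ is attained. Thus $a_J\in z_J-\mathcal K_J$, where $\mathcal K_J$ is the coordinate projection of $\mathcal K$. The cube of possible $a$ is covered by at most $4^k$ such cylinders, so some $J$ satisfies
$$
\operatorname{vol}_k(\mathcal K_J)\ge4^{-k}\Big(\frac R{2k}\Big)^k=\Big(\frac R{8k}\Big)^k. \tag{8}
$$

Let $p_J$ be the marginal density of $\nu$ on $\mathbb R^J$. Apply (7) with $t=1/2$ and integrate over the other $k$ coordinates. This gives
$$
p_J\Big(\frac{v+y_J}2\Big)\ge2^{-k}e^{-k}p_J(v)\qquad(v\in\mathbb R^J,\ y\in\mathcal K).
$$
The integral of the left side over $y_J\in\mathcal K_J$ is at most $2^k$. Together with (8), this yields $p_J\le(32ek/R)^k$. Therefore
$$
\nu(\mathcal A)\le\Big(\frac{32ek}R\Big)^k\frac{(2b)^k}{k!}\le\Big(\frac{64e^2b}R\Big)^k\le\frac18. \qquad∎
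$$

**Lemma 4.** *In the setting of Theorem 1, if $h_R(k)\le2kT$ and $|S|\ge2qk$, then $S$ is unstable at temperature $T$.*

*Proof.* Choose disjoint blocks $I_1,\dots,I_q\subseteq S$ of size $2k$, and put $b=4B/q\le2^{-12}R$. At each point of $Q_S$, at least $q/2$ of the blocks have $\ell_1$ norm at most $b$.

Every log-concave probability measure $\nu$ supported in a Euclidean ball of radius $\varrho$ satisfies $\operatorname{Var}_\nu\varphi\le C\varrho^2\int\|\nabla\varphi\|^2d\nu$ (Bobkov, 1999). Take $\varphi\in C_c^\infty(Q_S)$, and fix a block $I$ and the coordinates outside it. With $\nu$ and $\mathcal A$ from Lemma 3, and since $kb\le2nB$,
$$
\int_{\mathcal A}\varphi^2d\nu\le2\operatorname{Var}_\nu\varphi+2\nu(\mathcal A)\Big(\int\varphi\,d\nu\Big)^2\le C(nB)^2\int\|\nabla_I\varphi\|^2d\nu+\frac14\int\varphi^2d\nu .
$$
Multiply by the normalizing constant of $\nu$ and extend the integrals on the right to $\mathbb R^I$. Then integrate over the remaining coordinates of $S$ and sum over the blocks:
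$$
\frac q2\int\varphi^2e^{-U/T}\le C(nB)^2\int\|\nabla\varphi\|^2e^{-U/T}+\frac q4\int\varphi^2e^{-U/T}.
$$
On $Q_S$ we have $|V_S-U|\le T$. Hence $\int\varphi^2d\mu_S\le M^5\int\|\nabla\varphi\|^2d\mu_S$, and $T\ge M^{-3}$ completes the proof. ∎

**Lemma 5.** *In the setting of Theorem 2, if $256B^2\kappa_k/k\le2kT$ and $|S|\ge2k$, then $S$ is unstable at temperature $T$.*

*Proof.* Choose $I\subseteq S$ with $|I|=2k$. Let $P$ be the orthogonal projector onto the span of $k$ eigenvectors of $H_{II}$ with the smallest eigenvalues. Averaging over $\zeta$ preserves the concavity hypothesis, so $\operatorname{tr}(P\nabla^2V_S)\le k\kappa_k$ almost everywhere on $Q_S$.

For $\varphi\in C_c^\infty(Q_S)$, put $\psi=\varphi e^{-V_S/(2T)}$. Expanding the square, dropping a nonnegative term and integrating by parts gives
$$
T\int\|\nabla\varphi\|^2d\mu_S\ge T\int\Big\|P\Big(\nabla\psi+\frac{\psi\nabla V_S}{2T}\Big)\Big\|^2\ge T\int\|P\nabla\psi\|^2-\frac{k\kappa_k}2\int\psi^2. \tag{9}
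$$

Let $Z(r)$ be $r$ with each coordinate clipped to $[-4B/k,4B/k]$. On $Q_S$, fewer than $k/2$ coordinates are clipped. Since $\operatorname{tr}P=k$ and $0\le P_{gg}\le1$, we have $\operatorname{div}(PZ)\ge k/2$ almost everywhere. Also $\|Z\|^2\le(4B/k)\|r\|_1\le8B^2/k$. Therefore
$$
\frac k2\int\psi^2\le-2\int\psi\langle P\nabla\psi,Z\rangle\le2\Big(\frac{8B^2}k\int\psi^2\int\|P\nabla\psi\|^2\Big)^{1/2}.
$$
This gives $\int\|P\nabla\psi\|^2\ge\frac{k^3}{128B^2}\int\psi^2$. By the hypothesis on $\kappa_k$, the right side of (9) is at least
$$
\frac{Tk^3}{256B^2}\int\psi^2\ge M^{-8}\int\varphi^2d\mu_S. \qquad∎
$$

### A.4 Proof of Theorems 1 and 2

**Lemma 6.** *Suppose a round at temperature $T$ starts from $r^0$, with $\|r^0\|_1\le B$ and width $w$. With conditional probability at least $1-M^{-3}$, all of the following hold:*

1. *Every step is short.*
2. *Every iterate with $\|r^k\|_1\le2B$ satisfies $U(r^k)\le U(r^0)+130\,Tw\log M$.*
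3. *If all iterates satisfy $\|r^k\|_1\le B$, then at least one of $S_1,\dots,S_K$ is not unstable.*

*Proof.* The case $w=0$ is trivial, so let $w\ge1$.

For item 1, a step is short whenever each coordinate of its driving Brownian motion stays within $M^{-6}$ during time $\alpha$. For the first step, regard $\sqrt\alpha\,\xi$ as the Brownian increment. Thus item 1 fails with probability at most $2nK\exp(-M^{24}/2)$.

For item 2, apply Lemma 2 to the indicator of
$$
\{r\ge0:\ \|r\|_1\le2B,\ U(r)>U(r^0)+130\,Tw\log M\}.
$$
By (4), its $\mu_S$-measure is at most $(2M)^we^{1-U(r^0)/T}M^{-130w}$. A violation at step $k$ after short steps therefore has probability at most $M^{-56}$. The sum over $k$ is at most $M^{-4}$.

Finally, suppose item 1 holds and item 3 fails. The nested nonempty supports $S_1,\dots,S_K$ take at most $n\le M$ values. Hence there is $k\ge1$ such that the support equals one unstable set $S$ from step $k$ to step $k+M^{50}$. During these steps line 4 changes nothing, so the chain follows a single path of (5) for time $\alpha M^{50}=M^{14}$. This path stays in $Q_S$, because the steps are short.

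Let $\chi_S(r)$ be the probability of such a stay from $r$ when $S$ is unstable, and zero otherwise. On $Q_S$ we have $V_S\ge U(r^0)-3GB-T$. By the Markov property, Lemma 2 and (6), the probability of this event is at most
$$
K\,M^{72w}(4M)^w\exp\big(1+3GB/T-M^6\big)\le\exp(-M^6/2),
$$
since $GB/T\le M^5$ and $w\le M$. Adding the three bounds proves the lemma. ∎

**Proof of Theorem 1.** With probability at least $1-M^{-2}$, the conclusions of Lemma 6 hold in every round that starts with $\|r\|_1\le B$. This event does not depend on $m$ or $R$. We work on it, and fix $m$ and $R$ with $\mathcal E\le\Delta$.

Put $\theta_i=h_R(2^im)/(2^{i+1}m)$, which is zero for large $i$. Let $j_*$ be the first $j$ with $T_j\ge\theta_0$. This round is executed, because $T_{j_*}\le\max\{T_0,2\theta_0\}\le M$.

For $1\le j\le j_*$, let $i(j)$ be the least $i$ with $\theta_i\le T_{j-1}$. Then $i(j)\ge1$ and $T_{j-1}<\theta_{i(j)-1}$. Define
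$$
w_0=n,\qquad w_j=2^{i(j)+1}qm .
$$
The temperatures double, so the $T_j$ with $i(j)=i$ sum to at most $4\theta_{i-1}$. Consequently
$$
130\log M\sum_{j=0}^{j_*}T_jw_j\le130\log M\Big(M^{-2}+8q\sum_{i\ge0}h_R(2^im)\Big)\le\mathcal E. \tag{10}
$$

We claim that each round $j\le j_*$ starts with width at most $w_j$, and that all its iterates satisfy
$$
\|r\|_1\le B,\qquad U(r)\le U(r_0)+130\log M\sum_{l\le j}T_lw_l . \tag{11}
$$

We argue by induction. The starting conditions hold in round $0$. Suppose round $j$ starts with width at most $w_j$, from a point satisfying (11) for the preceding rounds. If one iterate has $\ell_1$ norm at most $B$, the next has $\ell_1$ norm at most $2B$, by item 1 of Lemma 6. Item 2 then gives the objective bound in (11). By (10) and Assumption 1, its $\ell_1$ norm is in fact at most $B$. So (11) holds throughout the round.

By item 3, some support in the round is not unstable. Lemma 4 and the nesting of supports show that the round ends with width less than $2^{i+1}qm$ for every $i$ with $\theta_i\le T_j$. For $j<j_*$, this gives the width bound $w_{j+1}$ and completes the induction. For $j=j_*$, it gives width less than $2qm$.

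By (10) and (11), every iterate up to that time satisfies $\Psi\le\Psi(x_0)+\mathcal E$ and $\Omega\le B$. These conclusions depend only on the sequence of iterates. Lemma 1 therefore transfers them to the algorithm, with total failure probability at most $3M^{-2}\le1/M$. ∎

**Proof of Theorem 2.** Lemmas 1, 2 and 6 do not use convexity. Repeat the preceding proof with $q=1$, with $256B^2\kappa_k/k$ in place of $h_R(k)$, and with Lemma 5 in place of Lemma 4. ∎

## B Proofs for the Applications

**Proof of Corollary 1.** If $\ell$ is 1-Lipschitz, every $s\in\partial F(z)$ satisfies $|\langle s,v\rangle|\le\|Av\|_Y$. Each copy (2) then satisfies $\phi(y)\le2\|A(y-a)\|_Y$. If $\ell$ is 1-smooth, then $\phi(y)\le\frac12\|A(y-a)\|_Y^2$.

It suffices to show that any $a\ge0$ with at most $2m$ nonzero entries can be pruned to $m$ entries with error at most $\|a\|_1\omega(m)$, up to an arbitrarily small slack. This gives $h_R(m)\le2(R\,\omega(m))^p$, and Theorem 1 with $R=2^{14}B$ finishes the proof.

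The bound $\|a\|_1\sigma(m)$ holds by definition. For the entropy bound we use the pigeonhole argument of Beck (1981). Fix $\varepsilon'>\varepsilon(m/6)$, and let $a$ have $w$ nonzero entries, with $m<w\le2m$. Write $\circ$ for the coordinatewise product.

As $\chi$ ranges over $\{0,1\}^{\operatorname{supp}a}$, the points $A(a\circ\chi)/\|a\|_1$ lie in $\operatorname{conv}\{0,v_1,\dots,v_n\}$. One ball of radius $\varepsilon'$ therefore contains the points of at least
$$
2^{w-m/6}>2^{5w/6}>\sum_{j\le w/4}\binom wj
$$
vectors $\chi$. By the Sauer–Shelah lemma, these vectors realize every pattern on some set $J$ with $|J|>w/4$. Choose $\chi$ and $\chi'$ among them with $\chi_J=0$ and $\chi'_J=1$, and put $a'=a\circ(1+\chi-\chi')$. Then
$$
0\le a'\le2a,\qquad a'_J=0,\qquad\|A(a'-a)\|_Y\le2\varepsilon'\|a\|_1 .
$$
Since $2(3/4)^3<1$, at most three such steps reduce the support to at most $m$. The total error is at most $2\varepsilon'(1+2+4)\|a\|_1=14\varepsilon'\|a\|_1$. ∎

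**Proof of Corollary 2.** We use the following theorem of Siegel (2025), which extends Matoušek (1996). Every convex combination of ReLU neurons with $\|w\|=1$ and $|b|\le1$ is within $C_dk^{-1/2-3/(2d)}$, uniformly on the unit ball of $\mathbb R^d$, of a convex combination of at most $k$ such neurons.

The zero function is such a neuron, obtained with $b=-1$. Rounding the $k$ coefficients and parameter vectors to precision $k^{-3}$ adds error at most $C_dk^{-2}$ and leaves at most $\exp(C_dk\log(k+1))$ possible networks. Since $\frac12+\frac3{2d}\le2$, it follows that
$$
\varepsilon(m/6)\le C_d\Big(\frac{\log(m+1)}m\Big)^{\frac12+\frac3{2d}} .
$$
Substitute this into Corollary 1 and sum over $i$. ∎
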